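# Optimal control formulation of a fourth-order variational inequality on arbitrary bounded domains

Claude

*Autonomous unpublished manuscript*

*Keywords:* Fourth-order variational inequalities; Curvature obstacle; Optimal control problem; Nonsmooth domains; $H^2$ regularity; Comparison principle

**Abstract.** On a convex domain, the fourth-order variational inequality with curvature obstacle is equivalent to an optimal control problem that splits into two Poisson equations. This equivalence is studied on an arbitrary bounded domain in $\mathbb R^n$, $n\ge2$. It is proved that a function in $H^1_0$ with square integrable Laplacian belongs to $H^2$ as soon as it is dominated by a function in $H^2\cap H^1_0$, with a Hessian estimate whose constant depends only on $n$. It follows that either the admissible cone is $\{0\}$, or the two problems have the same infimum for every load and every solution of the inequality is the optimal state. In the plane, the second case occurs exactly when the first Dirichlet eigenfunction is in $H^2$, and then all eigenfunctions are. For simply connected plane domains, it occurs exactly when the reciprocal of the derivative of the Riemann map has finite Dirichlet integral. Examples show that the equivalence can hold without $H^2$ regularity of the Poisson problem, and that the inequality can have no solution.

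## 1. Introduction

Plate problems with a constraint on the Laplacian have mostly been treated on smooth or convex domains. Brézis and Stampacchia established regularity results on smooth domains in [2], and Caffarelli, Friedman and Torelli investigated the free boundary of the clamped problem in [3]. Cao and Yang [1] considered the cone
$$K=\{y\in H^2(\Omega)\cap H^1_0(\Omega):\ \Delta y\le0\}$$
on a convex plane domain. They replaced the inequality by a control problem whose optimality system is $-\Delta p=f$, $u=\max\{0,p\}$, $-\Delta y=u$, and based an adaptive finite element method on it.

This system makes sense on any bounded domain, and convexity serves only to put its solution in $H^2$. Regularity in $H^2$ for all $L^2$ data was obtained by Kadlec on convex domains [4], by Adolfsson under an outer ball condition [5], by Maz'ya and Shaposhnikova under multiplier conditions [6], and by Cianchi and Maz'ya under weak summability of the curvature [7]. It fails at re-entrant corners [8], where Nazarov and Sweers analyzed the failure of the splitting for the unconstrained hinged plate [9]. Filonov constructed a $C^{1,1/2}$ domain with $H^2\cap H_0^1=H^2_0$ in [10], and Costabel obtained stronger failures on a $C^1$ domain in [11]. These works either assume something about the boundary or treat particular bad domains.

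Here we ask on which domains the control problem really solves the variational inequality, and what happens on the others. We impose no regularity on the boundary. The answer rests on a comparison principle (Theorem 3.1): on every bounded open set in $\mathbb R^n$, if $v\in H^1_0$, $\Delta v\in L^2$ and $y\in H^2\cap H^1_0$, then
$$|v|\le y\quad\Longrightarrow\quad \|D^2v\|_{L^2}\le C_n\big(\|\Delta v\|_{L^2}+\|D^2y\|_{L^2}\big).$$
The finiteness of the left side is part of the conclusion. We have not found this principle in the literature. Unlike the results of [4–7], it applies to individual solutions on domains where $H^2$ regularity fails for general data. It implies that, on a bounded domain, every nonzero solution of the inequality is given by the system of [1].

Section 2 states the two problems, and Section 3 proves the comparison principle. Section 4 derives the conditions for equivalence, first in every dimension and then in the plane. Section 5 identifies the limit of the finite element scheme of [1]. Three examples are worked out in Section 6.

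## 2. Fourth-order variational inequality and the control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded open set. Except in Section 3, it is assumed connected. The space $H^2(\Omega)$ consists of the functions whose weak derivatives of order at most two are in $L^2(\Omega)$, and $X=H^2(\Omega)\cap H^1_0(\Omega)$. We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$. Matrices carry the Frobenius norm, so $|\Delta v|\le\sqrt n\,|D^2v|$. Functions in $H^1_0$ are extended by zero.

For $u\in L^2(\Omega)$, let $Gu\in H^1_0(\Omega)$ solve $-\Delta Gu=u$. The following facts are standard.

**(F1)** If $w\in H^1(\Omega)$, $z\in H^1_0(\Omega)$ and $|w|\le z$, then $w\in H^1_0(\Omega)$.

**(F2)** The operator $G$ is symmetric and order preserving, and $Gu\in H^2_{\rm loc}(\Omega)$. The function $Gu$ is bounded and continuous in $\Omega$ if $u$ is bounded or $n\le3$. If $\Omega$ is connected and $0\le u\not\equiv0$, then $Gu$ has a positive lower bound on each compact subset.

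### 2.1. Fourth-order variational inequality

Given a load $f\in L^2(\Omega)$, we seek $y\in K$ with
$$(\Delta y,\Delta(w-y))\ge(f,w-y)\qquad\forall w\in K.\tag{2.1}$$
By convexity, this means that $y$ minimizes $J(y)=\frac12\|\Delta y\|^2-(f,y)$ over $K$. There is at most one solution.

### 2.2. Optimal control problem

Let $K'=\{u\in L^2(\Omega):u\ge0\}$. The control problem of [1] is
$$\min_{u\in K'}\ J(Gu)=\tfrac12\|u\|^2-(f,Gu).\tag{2.2}$$
Put $p=Gf$, $p^\pm=\max\{0,\pm p\}$ and $y_f=G(p^+)$. Since $(f,Gu)=(p,u)$,
$$J(Gu)=-\tfrac12\|p^+\|^2+\tfrac12\|u-p^+\|^2+(p^-,u),\qquad u\in K'.\tag{2.3}$$
Hence the optimal control is $p^+$, the optimal state is $y_f$, and the minimum is $-\frac12\|p^+\|^2$.

We call (2.1) and (2.2) *equivalent for $f$* if $y_f$ solves (2.1). Since $K=G(K')\cap H^2(\Omega)$, this holds if and only if $y_f\in H^2(\Omega)$. When $y_f\notin H^2(\Omega)$, the cone $K$ might still contain some other minimizer. Theorem 4.1 shows that it can only be zero.

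## 3. A priori estimate by comparison

We first prove the estimate on smooth sets, and then approximate an arbitrary majorant by smooth ones.

For $r\ge0$ and $b\in\mathbb R^n$, let $\Pi_r(b)$ be the projection of $b$ onto the closed ball of radius $r$ about the origin. Write $b=|b|e$ and $b'=|b'|e'$ with unit vectors $e,e'$, and let $m=\min\{r,|b|\}$, $m'=\min\{r',|b'|\}$. Then
$$|\Pi_r(b)-\Pi_{r'}(b')|^2=(m-m')^2+mm'|e-e'|^2\le(r-r')^2+|b-b'|^2.\tag{3.1}$$

**Lemma 3.1.** *Let $U$ be a bounded open set with smooth boundary, and let $v,Y\in H^2(U)\cap H^1_0(U)$ satisfy $0\le v\le Y$. Then*
$$\|D^2v\|_U^2\le(2n+1)\|\Delta v\|_U^2+(2n-1)\|D^2Y\|_U^2.$$

**Proof.** Set $T=\Pi_{|\nabla v|}(\nabla Y)$. By (3.1), $T\in H^1(U)^n$ and
$$|\nabla T|^2\le\big|\nabla|\nabla v|\big|^2+|D^2Y|^2.\tag{3.2}$$
Both $v$ and $Y-v$ are nonnegative and vanish on $\partial U$. So the traces of the gradients are $\nabla v=-a\nu$ and $\nabla Y=-a'\nu$, where $\nu$ is the outer normal and $0\le a\le a'$. Thus $T=\nabla v$ on $\partial U$, and $Z=\nabla v-T\in H^1_0(U)^n$.

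For fields in $H^1_0(U)^n$, integration by parts gives
$$\int_UD^2v:\nabla Z=\int_U\Delta v\operatorname{div}Z,\qquad\|\operatorname{div}Z\|_U\le\|\nabla Z\|_U.$$
Therefore
$$\|\nabla T\|_U^2=\|D^2v\|_U^2-2\int_U\Delta v\operatorname{div}Z+\|\nabla Z\|_U^2\ge\|D^2v\|_U^2-\|\Delta v\|_U^2.$$
Together with (3.2), this yields
$$\int_U\Big(|D^2v|^2-\big|\nabla|\nabla v|\big|^2\Big)\le\|\Delta v\|_U^2+\|D^2Y\|_U^2.\tag{3.3}$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D^2v$, with $|\lambda_1|$ largest, and put $R=\sum_{i\ge2}\lambda_i^2$. Since $\big|\nabla|\nabla v|\big|\le|\lambda_1|$, the integrand in (3.3) is at least $R$. Also $\lambda_1^2\le2(\Delta v)^2+2(n-1)R$, so $|D^2v|^2\le2(\Delta v)^2+(2n-1)R$. Integration finishes the proof. □

The last step is a form of the refined Kato inequality of Stein and Weiss [12]. The integrand in (3.3) is familiar from the work of Sternberg and Zumbrun [13].

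The next lemma is needed only for $n\ge4$. Its proof uses Maz'ya's inequality for smooth truncations [14].

**Lemma 3.2.** *Every nonnegative $y\in X$ is the limit in $H^2(\Omega)$ of bounded nonnegative functions in $X$.*

**Proof.** Let $\beta\in H^2(\mathbb R^n)$ solve $\beta-\Delta\beta=|y-\Delta y|\,1_\Omega$. Then $\beta\ge0$, and testing with $(y-\beta)^+\in H^1_0(\Omega)$ gives $\beta\ge y$.

For nonnegative $\gamma\in C_c^\infty(\mathbb R^n)$,
$$\int\frac{|\nabla\gamma|^4}{(1+\gamma)^2}=\int\frac{\operatorname{div}(|\nabla\gamma|^2\nabla\gamma)}{1+\gamma}\le(2+\sqrt n)\int\frac{|\nabla\gamma|^2}{1+\gamma}|D^2\gamma|.$$
By the Cauchy–Schwarz inequality, approximation and Fatou's lemma,
$$\Theta=|D^2\beta|+\frac{|\nabla\beta|^2}{1+\beta}\in L^2(\mathbb R^n).$$

Let $\omega=|\nabla\beta|/(1+\beta)$ and $\omega_k=\min\{\omega,k\}$. Then $y\omega^2\le\Theta$ and $y|\nabla\omega|\le\Theta$. Hence $y\omega_k^2\in H^1_0(\Omega)$ by (F1), and
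$$\|\omega_k\nabla y\|^2=-\int_\Omega y\omega_k^2\Delta y-2\int_\Omega y\omega_k\nabla\omega_k\cdot\nabla y\le\|\Theta\|\|\Delta y\|+2\|\Theta\|\|\omega_k\nabla y\|.$$
Letting $k\to\infty$, we obtain $\omega|\nabla y|\in L^2(\Omega)$.

Now put $w_k=k/(k+\beta)$ for $k\ge1$. We have $0\le yw_k\le\min\{y,k\}$ and
$$|\nabla w_k|\le\omega,\qquad y|\nabla w_k|\le|\nabla\beta|,\qquad y|D^2w_k|\le2\Theta.$$
Moreover $w_k\to1$, $\nabla w_k\to0$ and $D^2w_k\to0$ almost everywhere. The product rule and dominated convergence give $yw_k\to y$ in $H^2(\Omega)$. Finally, $yw_k\in H^1_0(\Omega)$ by (F1). □

**Lemma 3.3.** *Let $0\le y\in X$ and $\varepsilon>0$. There is $Y\in C^\infty(\mathbb R^n)$, with regular value $0$, such that $U=\{Y>0\}$ is bounded and*
$$\|Y^+-y\|_{H^1(\mathbb R^n)}\le\varepsilon,\qquad\|D^2Y\|_U\le\|D^2y\|+\varepsilon.$$

The set $U$ is not required to lie in $\Omega$.

**Proof.** By Lemma 3.2 we may assume $y$ bounded. The field $P_k=\Pi_k(\nabla y)$ is bounded and satisfies $|\nabla P_k|\le|D^2y|$. Testing $\Delta y$ with $y|P_k|^2\in H^1_0(\Omega)$ gives
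$$\big\||P_k|\nabla y\big\|^2\le(2+\sqrt n)\|y\|_{L^\infty}\|D^2y\|\,\big\||P_k|\nabla y\big\|.$$
Hence $\nabla y\in L^4(\Omega)$.

Fix $t>0$ and a smooth function $\Psi$ on $[0,\infty)$ with $0\le\Psi(s)\le s$, $\Psi(s)=0$ for $s\le t/2$, and $\Psi(s)=s$ for $s\ge t$. The fields $\Psi'(y)P_k$ belong to $H^1_0(\Omega)^n$ by (F1). Their gradients are bounded by $C(|\nabla y|^2+|D^2y|)\in L^2(\Omega)$, and they converge in $L^2$ to $\nabla\Psi(y)$. Thus $\nabla\Psi(y)\in H^1_0(\Omega)^n$, and the zero extension $\tilde y$ of $\Psi(y)$ is in $H^2(\mathbb R^n)$. On $\{\tilde y>t\}=\{y>t\}$ we have $\tilde y=y$ and $D^2\tilde y=D^2y$ almost everywhere.

Take mollifications $\tilde y_j\in C_c^\infty(\mathbb R^n)$ converging to $\tilde y$ in $H^2$ and almost everywhere. By Sard's theorem, some $s\in(t,2t)$ is a regular value of all of them. Then $(\tilde y_j-s)^+\to(y-s)^+$ in $H^1(\mathbb R^n)$. Since $\limsup_j1_{\{\tilde y_j>s\}}\le1_{\{y>t\}}$ almost everywhere,
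$$\limsup_j\|D^2\tilde y_j\|_{\{\tilde y_j>s\}}\le\|D^2y\|.$$
As $t\to0$, $(y-s)^+\to y$ in $H^1$. So $Y=\tilde y_j-s$ has the required properties for $t$ small and $j$ large. □

**Theorem 3.1 (Comparison principle).** *Let $\Omega\subset\mathbb R^n$ be any bounded open set. Suppose that $y\in X$, $v\in H^1_0(\Omega)$, $\Delta v\in L^2(\Omega)$ and $|v|\le y$ almost everywhere. Then $v\in X$ and*
$$\|D^2v\|\le C_n\big(\|\Delta v\|+\|D^2y\|\big),\tag{3.4}$$
*where $C_n$ depends only on $n$.*

**Proof.** Replacing $v$ by $(v+y)/2$, we may assume $0\le v\le y$. Let $g=-\Delta v$ in $\Omega$ and $g=0$ elsewhere, and set
$$E(w)=\int_{\mathbb R^n}\Big(\tfrac12|\nabla w|^2-gw\Big).$$
Take $Y_j$ and $U_j$ from Lemma 3.3 with $\varepsilon=1/j$. Let $v_j$ minimize $E$ over $\{w\in H^1_0(U_j):0\le w\le Y_j\}$.

*Step 1: a uniform bound.* The Lewy–Stampacchia inequality for two obstacles [15, Chapter 4] states that
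$$\min\{g,-\Delta Y_j\}\le-\Delta v_j\le\max\{g,0\}\quad\text{in }U_j.$$
Hence $\|\Delta v_j\|_{U_j}^2\le\|g\|^2+n\|D^2Y_j\|_{U_j}^2$. Since $U_j$ is smooth, $v_j\in H^2(U_j)$, and Lemma 3.1 gives
$$\limsup_j\|D^2v_j\|_{U_j}^2\le(2n+1)\|g\|^2+(2n^2+3n-1)\|D^2y\|^2.\tag{3.5}$$

*Step 2: convergence.* The function $\min\{v,Y_j^+\}$ is admissible for the $j$th problem, and it tends to $\min\{v,y\}=v$ in $H^1(\mathbb R^n)$. So $\limsup_jE(v_j)\le E(v)$. As $0\le v_j\le Y_j^+$, the sequence $v_j$ is bounded in $H^1(\mathbb R^n)$.

Any weak limit $v^*$ satisfies $0\le v^*\le y$ and $E(v^*)\le E(v)$. By (F1), $v^*\in H^1_0(\Omega)$. But $v$ is the unique minimizer of $E$ on that space. Thus $v_j\rightharpoonup v$ in $H^1(\mathbb R^n)$.

*Step 3: the Hessian of the limit.* Along a subsequence, $1_{U_j}D^2v_j\rightharpoonup A$ in $L^2(\mathbb R^n)$. For $\varphi\in C_c^\infty(\Omega)$ we have $Y_j^+\varphi\in H^1_0(U_j)$, so
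$$\int_{U_j}Y_j^+\varphi\,\partial_i\partial_kv_j=-\int_{\mathbb R^n}\partial_kv_j\,\partial_i(Y_j^+\varphi).$$
Since $Y_j^+\to y$ strongly in $H^1$ and $v\in H^2_{\rm loc}(\Omega)$, we obtain
$$\int_\Omega y\varphi A_{ik}=-\int_\Omega\partial_kv\,\partial_i(y\varphi)=\int_\Omega y\varphi\,\partial_i\partial_kv.$$
Therefore $D^2v=A$ almost everywhere on $\{y>0\}$. On $\{y=0\}$ we have $v=0$, and so $D^2v=0$ almost everywhere. Now (3.4) follows from (3.5) and weak lower semicontinuity. □

## 4. Conditions for equivalence

Fix a ball $B$ with centre $x_0$ and $\overline B\subset\Omega$, and put $\rho=G1_B$. Let $\mathcal G$ be the Green function of $\Omega$. By the mean value property, $\rho=|B|\,\mathcal G(\cdot,x_0)$ in $\Omega\setminus\overline B$.

### 4.1. Domains in $\mathbb R^n$

**Theorem 4.1 (Alternative).** *For a bounded domain $\Omega\subset\mathbb R^n$, the following are equivalent:*

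(a) *$K\ne\{0\}$;*

(b) *$Gu\in H^2(\Omega)$ for every $u\in L^2(\Omega)$ with compact support in $\Omega$;*

(c) *$\mathcal G(\cdot,x_0)\in H^2(\Omega\setminus\overline B)$;*

(d) *for every $f\in L^2(\Omega)$, $\inf_KJ$ equals the minimum in (2.2).*

*If they hold, every minimizing sequence of $J$ in $K$ converges to $y_f$ in $H^1_0(\Omega)$. In that case (2.1) is solvable if and only if $y_f\in H^2(\Omega)$, and the solution is $y_f$.*

*If they fail, the solution of (2.1) is $0$ for every $f$, whereas $y_f\ne0$ whenever $p^+\ne0$.*

**Proof.** Assume (a), and take $0\ne y_0=Gu_0\in K$. First let $u$ be bounded, with compact support $F\subset\Omega$. By (F2), there is $A>0$ with $G|u|\le Ay_0$ on $F$. The function $z=(G|u|-Ay_0)^+\in H^1_0(\Omega)$ vanishes on $F$, so
$$\|\nabla z\|^2=(|u|-Au_0,z)\le0.$$
Thus $|Gu|\le Ay_0$, and $Gu\in H^2(\Omega)$ by Theorem 3.1.

For general $u$ as in (b), take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}u$. Then $\chi Gu\in H^2(\Omega)$, and $(1-\chi)Gu$ has a bounded, compactly supported Laplacian. The previous case applies to it, which proves (b).

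Condition (b) gives $\rho\in H^2(\Omega)$, hence (c). Conversely, (c) and interior regularity give $0\ne\rho\in K$.

Under (b), the set $-\Delta K$ is dense in $K'$, so (d) follows from (2.3). Taking $f=1$ in (d) gives $\inf_KJ<0$, hence (a).

Finally, (d) and (2.3) show that
$$J(y)-\inf_KJ\ge\tfrac12\|\Delta(y-y_f)\|^2\qquad\forall y\in K.$$
This proves the statements on minimizing sequences and solvability. The last assertion is immediate. □

The loads for which the infimum is attained also obey a comparison principle.

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^n$ be a bounded domain.*

(i) *If $f_1\le f_2$ in $L^2(\Omega)$ and the two problems are equivalent for $f_2$, then they are equivalent for $f_1$. Moreover $\|D^2y_{f_1}\|\le C\|D^2y_{f_2}\|$, with $C$ depending only on $n$.*

(ii) *They are equivalent for all $f\in L^2(\Omega)$ that are bounded above if and only if they are equivalent for $f=1$.*

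(iii) *If $n\le3$ and the torsion function $G1$ is in $H^2(\Omega)$, they are equivalent for all $f\in L^2(\Omega)$.*

**Proof.** In (i) we have $0\le(Gf_1)^+\le(Gf_2)^+$. Hence $0\le y_{f_1}\le y_{f_2}$ and $\|\Delta y_{f_1}\|\le\sqrt n\,\|D^2y_{f_2}\|$, and Theorem 3.1 applies. Part (ii) follows from (i), because $y_M=My_1$ for constants $M>0$. In (iii), $p$ is bounded by (F2). So $0\le y_f\le\|p\|_{L^\infty}G1$, and Theorem 3.1 applies again. □

### 4.2. Plane domains

Let $n=2$. We use the following theorem of Cranston and McConnell.

**Lemma 4.1 ([16]).** *There is an absolute constant $c_0$ with the following property. If $D\subset\mathbb R^2$ is a bounded domain with Green function $\mathcal G_D$, and $\sigma$ is positive and harmonic in $D$, then*
$$\int_D\mathcal G_D(x,z)\sigma(z)\,dz\le c_0|D|\,\sigma(x),\qquad x\in D.$$

Applied to each component, the lemma holds for bounded open sets. By Schur's test, the Green operator $G_D$ then has norm at most $c_0|D|$ on $L^2(D)$. The next lemma is the usual small perturbation argument based on this estimate.

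**Lemma 4.2.** *Let $w\in H^1_0(\Omega)$ and $\Delta w\in L^2(\Omega)$. Suppose that, for some $\lambda>0$, $|\Delta w|\le\lambda(|w|+\rho)$ outside a compact subset of $\Omega$. Then $|w|\le C\rho$ in $\Omega$.*

**Proof.** Choose a compact $F\subset\Omega$, containing that subset and $\overline B$, such that $D=\Omega\setminus F$ satisfies $\lambda c_0|D|\le\frac12$. By (F2), there is $A>0$ with $|w|\le A\rho$ near $F$. Then $(\pm w-A\rho)^+\in H^1_0(D)$, and $\rho$ is harmonic in $D$. The weak maximum principle and Lemma 4.1 give
$$|w|\le A\rho+G_D|\Delta w|\le(A+\tfrac12)\rho+\lambda G_D|w|\quad\text{in }D.$$
By iteration, $|w|\le(2A+1)\rho+(\lambda G_D)^k|w|$. The last term tends to zero in $L^2(D)$. □

We also record how second derivatives transform. Let $\psi$ be a conformal map of a domain $D$ onto $\Omega$, and let $v=V\circ\psi^{-1}$ with $V$ real. In complex notation,
$$\begin{gathered}|D^2v|^2=8|\partial^2v|^2+\tfrac12(\Delta v)^2,\qquad(\Delta v)\circ\psi=\frac{\Delta V}{|\psi'|^2},\\ \|\partial^2v\|_\Omega=\Big\|\partial\Big(\frac{\partial V}{\psi'}\Big)\Big\|_D.\end{gathered}\tag{4.1}$$
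The Dirichlet space $\mathcal D$ consists of the holomorphic functions $\sum a_k\zeta^k$ on the unit disc $\mathbb D$ with $\sum k|a_k|^2<\infty$, that is, with derivative in $L^2(\mathbb D)$.

**Theorem 4.3.** *For a bounded domain $\Omega\subset\mathbb R^2$, conditions (a)–(d) are equivalent to each of the following:*

(e) *the first Dirichlet eigenfunction is in $H^2(\Omega)$;*

(f) *every Dirichlet eigenfunction is in $H^2(\Omega)$;*

(g) *(2.1) and (2.2) are equivalent for every $f\in L^2(\Omega)$ with compact support in $\Omega$.*

*If $\Omega$ is simply connected and $\psi:\mathbb D\to\Omega$ is a Riemann map, they are also equivalent to*

(h) *$1/\psi'\in\mathcal D$.*

*If in addition $\psi'$ is bounded, then (h) holds if and only if (2.1) and (2.2) are equivalent for all $f\in L^2(\Omega)$.*

**Proof.** Assume (b), so that $\rho\in X$. By Lemma 4.2, every eigenfunction is bounded in modulus by a multiple of $\rho$. Theorem 3.1 gives (f), hence (e).

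If $f$ has compact support, Lemma 4.2 gives first $|p|\le C\rho$ and then $y_f\le C\rho$. Theorem 3.1 gives (g).

Conversely, under (e) the positive first eigenfunction lies in $K$. Under (g), $y_f$ with $f=1_B$ is a nonzero element of $K$. So each of these conditions implies (a).

For (h), choose $x_0=\psi(0)$. Then $\mathcal G(\psi(\zeta),x_0)=-\frac1{2\pi}\log|\zeta|$. By (4.1), condition (c) says that the derivative of
$$\frac1{\zeta\psi'(\zeta)}=\sum_{k\ge0}a_k\zeta^{k-1}$$
is square integrable on $\{\frac12<|\zeta|<1\}$. This is equivalent to $\sum k|a_k|^2<\infty$.

Finally, let $|\psi'|\le M$. The maximum principle in $\mathbb D$ gives
$$(G1)\circ\psi\le\tfrac14M^2(1-|\zeta|^2)\le\tfrac12M^2\log\frac1{|\zeta|}.$$
With (F2), this yields $G1\le C\rho$. Under (h), Theorem 3.1 gives $G1\in H^2(\Omega)$, and Theorem 4.2(iii) applies. The converse follows from (g). □

## 5. Finite element approximation

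Let $\Omega_h\subset\Omega$ be triangulated polyhedral sets. Let $V^h\subset H^1_0(\Omega)$ be the continuous piecewise linear functions vanishing outside $\Omega_h$, and let $\mathcal P_h$ be the $L^2$ projection onto the piecewise constants on a mesh of $\Omega_h$. Denote by $G_h$ the Galerkin approximation of $G$ in $V^h$. The scheme of [1] is
$$p_h=G_hf,\qquad u_h=\max\{0,\mathcal P_hp_h\},\qquad y_h=G_hu_h.$$

**Theorem 5.1.** *Assume that, as $h\to0$, $\mathcal P_h\to I$ strongly in $L^2(\Omega)$ and $\operatorname{dist}_{H^1}(w,V^h)\to0$ for each $w\in H^1_0(\Omega)$. Then $u_h\to p^+$ in $L^2(\Omega)$ and $y_h\to y_f$ in $H^1_0(\Omega)$.*

*Consequently, if (2.1) has a solution, $y_h$ converges to it, except when $K=\{0\}$ and $p^+\ne0$. In that case $y_h$ has a different limit.*

**Proof.** The operators $G_h:L^2\to H^1_0$ are uniformly bounded, and they converge strongly to $G$ by Céa's lemma. Hence $\mathcal P_hp_h\to p$ and $u_h\to p^+$ in $L^2$, and $y_h\to G(p^+)$ in $H^1_0$. The remaining statements follow from Theorem 4.1. □

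## 6. Examples

We use the Noshiro–Warschawski criterion: a holomorphic function $\psi$ on $\mathbb D$ with $\operatorname{Re}\psi'>0$ is univalent.

**Example 1 (The cone collapses).** For a simply connected polygon with angles $\theta_k\neq\pi$, the Schwarz–Christoffel formula reads
$$1/\psi'=c\prod_k(1-\zeta/\zeta_k)^{1-\theta_k/\pi}.$$
This function is in $\mathcal D$ exactly when all $\theta_k<\pi$. So one re-entrant corner forces $K=\{0\}$, as can also be read from the corner theory of [8, 9].

The same happens for
$$1/\psi'=1+\tfrac14\sum_{k\ge1}2^{-k/2}\zeta^{2^k}.$$
Here $\psi'$ is Hölder continuous of order $\frac12$, and its real part has a positive lower bound. Thus $\psi(\mathbb D)$ is a $C^{1,1/2}$ domain, of the type considered in [10]. Condition (h) fails, so for $f=1$ the scheme converges to a positive function although the solution of (2.1) is zero.

**Example 2 (Equivalence without $H^2$ regularity).** There are bounded functions in $\mathcal D$ that are not multipliers of $\mathcal D$ [17, Chapter 5]. Take such a function $q$ with $|q|\le\frac12$, and define $\Omega=\psi(\mathbb D)$ by $1/\psi'=1+q$. By Theorem 4.3, the two problems are equivalent for all $f\in L^2(\Omega)$.

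Choose $F\in\mathcal D$ with $q'F\notin L^2(\mathbb D)$. Replacing $F$ by $iF$ if necessary, we have $q'\operatorname{Re}F\notin L^2(\mathbb D)$. The function $V=(1-|\zeta|^2)\operatorname{Re}F$ lies in $H^2(\mathbb D)\cap H^1_0(\mathbb D)$, because $(1-|\zeta|)F''\in L^2(\mathbb D)$. Hence $v=V\circ\psi^{-1}$ is in $H^1_0(\Omega)$ and has $\Delta v\in L^2(\Omega)$. However,
$$\partial\big((1+q)\partial V\big)=(1+q)\partial^2V+\tfrac12(1-|\zeta|^2)q'F'-\bar\zeta q'\operatorname{Re}F.$$
The first two terms are in $L^2(\mathbb D)$, since $q$ and $(1-|\zeta|^2)q'$ are bounded. The last term is not. By (4.1), $v\notin H^2(\Omega)$.

So the equivalence on this domain cannot be obtained from any theorem giving $H^2$ regularity for all $L^2$ data.

**Example 3 (No solution for the uniform load).** On $\mathbb H=\{\operatorname{Re}w>0\}$, let
$$\Phi'(w)=(w+1)^{-7/6}\big(1+\tfrac14e^{-w}\big)^{-1}.$$
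With $w=(1+\zeta)/(1-\zeta)$, the map $\psi(\zeta)=\Phi(w)$ has derivative $\frac12(w+1)^{5/6}(1+\frac14e^{-w})^{-1}$. Therefore
$$|\arg\psi'|\le\tfrac{5\pi}{12}+\arcsin\tfrac14<\tfrac\pi2,\qquad|\psi'|\le C(1-|\zeta|)^{-5/6}.$$
So $\Phi$ maps $\mathbb H$ conformally onto a bounded domain $\Omega$.

For $0\le m\le1$, put
$$V_m=(1+|w|^2)^{-(1+m)/2}\operatorname{Re}w,\qquad v_m=V_m\circ\Phi^{-1}.$$
Then $v_0\le1$. For $m>0$, the function $v_m$ has finite Dirichlet integral and tends to zero at $\partial\Omega$, so $v_m\in H^1_0(\Omega)$. A direct calculation gives
$$-\Delta V_m=(1+m)\frac{4+(1-m)|w|^2}{(1+|w|^2)^2}\,V_m.$$
Since $|\Phi'|^2$ is comparable to $(1+|w|^2)^{-7/6}$,
$$0\le-\Delta v_m\le Cv_{m-1/3},\qquad m=\tfrac13,\tfrac23,1.$$
These Laplacians are bounded. Two applications of the maximum principle give $v_{2/3}\le C\,G(G1)=Cy_1$.

For $m\in\{\frac23,1\}$,
$$\partial\Big(\frac{\partial V_m}{\Phi'}\Big)=-\tfrac14e^{-w}(w+1)^{7/6}\,\partial V_m+O\big(|w+1|^{-5/6-m}\big),$$
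and the remainder is in $L^2(\mathbb H)$. We have $|\partial V_m|\le C|w+1|^{-1-m}$, with a matching lower bound when $0<\operatorname{Re}w<1$ and $|w|$ is large. The first term is therefore in $L^2(\mathbb H)$ exactly when $\int_1^\infty t^{1/3-2m}\,dt<\infty$, that is, when $m>\frac23$.

By (4.1), $v_1\in K\setminus\{0\}$ and $v_{2/3}\notin H^2(\Omega)$. Theorem 3.1 now forces $y_1\notin H^2(\Omega)$. By Theorems 4.1 and 4.3, on this domain (2.1) is solvable for every compactly supported load, but has no solution for $f=1$.

## References

[1] W. Cao, D. Yang, Adaptive optimal control approximation for solving a fourth-order elliptic variational inequality, Comput. Math. Appl., doi:10.1016/j.camwa.2013.09.018.

[2] H. Brézis, G. Stampacchia, Remarks on some fourth order variational inequalities, Ann. Scuola Norm. Sup. Pisa (4) 4 (1977) 363–371.

[3] L.A. Caffarelli, A. Friedman, A. Torelli, The free boundary for a fourth order variational inequality, Illinois J. Math. 25 (1981) 402–422.

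[4] J. Kadlec, The regularity of the solution of the Poisson problem in a domain whose boundary is similar to that of a convex domain, Czechoslovak Math. J. 14 (1964) 386–393.

[5] V. Adolfsson, $L^2$-integrability of second order derivatives for Poisson's equation in nonsmooth domains, Math. Scand. 70 (1992) 146–160.

[6] V.G. Maz'ya, T.O. Shaposhnikova, Theory of Sobolev Multipliers, Springer, 2009.

[7] A. Cianchi, V.G. Maz'ya, Second-order $L^2$-regularity in nonlinear elliptic problems, arXiv:1703.07446.

[8] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[9] S.A. Nazarov, G. Sweers, A hinged plate equation and iterated Dirichlet Laplace operator on domains with concave corners, J. Differential Equations 233 (2007) 151–180.

[10] N. Filonov, Principal singularities of the magnetic field component in resonators with a boundary of a given class of smoothness, Algebra i Analiz 9 (1997) 241–255.

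[11] M. Costabel, On the limit Sobolev regularity for Dirichlet and Neumann problems on Lipschitz domains, arXiv:1711.07179.

[12] E.M. Stein, G. Weiss, On the theory of harmonic functions of several variables I, Acta Math. 103 (1960) 25–62.

[13] P. Sternberg, K. Zumbrun, A Poincaré inequality with applications to volume-constrained area-minimizing surfaces, J. Reine Angew. Math. 503 (1998) 63–85.

[14] V.G. Maz'ya, Sobolev Spaces, second ed., Springer, 2011.

[15] G.M. Troianiello, Elliptic Differential Equations and Obstacle Problems, Plenum, 1987.

[16] M. Cranston, T.R. McConnell, The lifetime of conditioned Brownian motion, Z. Wahrsch. Verw. Gebiete 65 (1983) 1–11.

[17] O. El-Fallah, K. Kellay, J. Mashreghi, T. Ransford, A Primer on the Dirichlet Space, Cambridge University Press, 2014.
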